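\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\sv}{\sigma_{\tilde v}}

\begin{document}
\title{Existence and uniqueness of the optimal insider trading intensity with a non-fiduciary market maker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of Aase and \O ksendal (2019), in which an insider chooses a deterministic trading intensity, known to a market maker who charges a fee that declines linearly in time. For every positive continuous noise volatility and every fee level, an optimal intensity exists, reveals the asset value, and solves a corrected form of their integral equation. For constant volatility the optimum is unique at every fee level. For time-varying volatility uniqueness can fail. The fee makes the insider trade harder, and for constant volatility the insider's expected terminal profit always exceeds the market maker's.
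\end{abstract}

\section{Introduction}

In Kyle (1985) and Back (1992) the price is the expected value of the asset given the order flow, so market making earns nothing on average. Aase and Gjesdal (2016) let the market maker in a single auction add a margin proportional to the order flow. Aase and \O ksendal (2019), henceforth A\O, carry this idea to continuous time with the filtering approach of Aase, Bjuland and \O ksendal (2012). Their main theorem is an integral equation for the insider's optimal trading intensity.

That theorem is a first order condition. It presupposes an optimum, and it does not say whether there is more than one. The objective is not concave in the intensity, so neither question is routine. The equation also contains a sign error.\footnote{We refer throughout to the arXiv version dated 22 August 2019. We have not seen the revised NHH discussion paper of December 2019.}

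We settle these questions for the optimization problem posed by A\O. Theorem 1 gives existence and the correct equation for any positive continuous noise volatility. It also proves full revelation at the horizon, which A\O\ assume. Theorem 2, our main result, gives uniqueness for constant volatility, with no restriction on the size of the fee. Theorem 3 shows that uniqueness can fail when the volatility varies.

Two conclusions that A\O\ draw from their numerical work are reversed. The insider trades harder with a fee than without one. With constant volatility, no fee makes the market maker's expected terminal profit as large as the insider's.

Other departures from zero-profit pricing have been studied. \c Cetin and Danilova (2016) obtain a mean reverting order flow from risk averse market makers. Lehalle, Neuman and Shlomov (2021) give the market maker a profit incentive in one period. Nakamura (2026) considers a committed pricing rule based on a noisy observation of the orders. These models have different pricing rules, and we know of no existence or uniqueness theorem for the problem of A\O\ with a positive fee.

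Our tools are classical: the direct method, a shooting argument of Wa\.zewski type, and a field of extremals in the sense of Weierstrass and Carath\'eodory. The main work lies in the estimates that make the field global.

Section 2 describes the model and Section 3 rewrites the profits. Section 4 states the results on the insider's problem, and Section 5 compares the profits. Section 6 lists open questions and Section 7 concludes. Theorems 1--3 are proved in three appendices.

\section{The Model}

The model is that of A\O. The asset value $\tilde v$ is normal with variance $\sv^2>0$. The insider knows it at time $0$, and it becomes public at time $T$. Noise orders are $dz_t=\sigma_t\,dB_t$, where $B$ is a Brownian motion independent of $\tilde v$ and $\sigma$ is positive and continuous on $[0,T]$. The market maker sees the total order $y=x+z$. The price and the insider's order are
\[
p_t=m_t+k_ty_t,\qquad dx_t=(\tilde v-p_t)\beta_t\,dt,
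\]
where $m_t=E[\tilde v\,|\,\mathcal F^y_t]$ and $k_t=\kappa(T-t)$ with $\kappa>0$.

An intensity $\beta$ is \emph{admissible} if it is deterministic, measurable, nonnegative and square integrable on $[0,t]$ for each $t<T$. We identify intensities that agree almost everywhere. As in A\O, the filter $m$ is computed from the intensity actually chosen.

The process $y_t+\int_0^tk_u\beta_uy_u\,du$ is the innovation process of the Kalman--Bucy filter. Hence $\gamma_t=E(\tilde v-m_t)^2$ and $V_t=Ey_t^2$ satisfy
\[
\frac{d\gamma_t}{dt}=-\frac{\beta_t^2\gamma_t^2}{\sigma_t^2},\quad \gamma_0=\sv^2,\qquad
\frac{dV_t}{dt}=\sigma_t^2-2k_t\beta_tV_t,\quad V_0=0 .
\]
The expected net profits of the insider and the market maker are (A\O, (3.16) and (3.21))
\[
J^I=\int_0^T\beta_t(\gamma_t+k_t^2V_t)\,dt,\qquad
J^M=\int_0^T(\beta_tk_t^2+\kappa)V_t\,dt .
\]
The insider's problem, (4.2) in A\O, is to maximize $J^I$ over admissible $\beta$.

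Put $S=\int_0^T\sigma_t^2dt$. Without a fee the maximal profit is $K_0=\sv\sqrt S$, attained by
\[
\beta^0_t=\frac{\sigma_t^2\sqrt S}{\sv\int_t^T\sigma_u^2du}
\]
(Kyle (1985); Aase, Bjuland and \O ksendal (2012)).

\section{Some basic analysis}

We use $s=\int_0^t\sigma_u^2du\in[0,S]$ as the clock, and write a prime for $d/ds$. Put $\tau=S-s$, $b=\beta/\sigma^2$ and $\nu=-k'=\kappa/\sigma^2$. Then $\nu$ lies between two positive constants $\nu_-\le\nu_+$, and
\[
\gamma'=-b^2\gamma^2,\qquad V'=1-2kbV .
\]
Since $bk^2V=\frac12k(1-V')$, an integration by parts gives
\begin{equation}\label{profits}
J^I=I+\tfrac12\int_0^Sk\,ds,\qquad J^M=\tfrac12\int_0^S(k+\nu V)\,ds,
\end{equation}
where
\[
I=K-\tfrac12\int_0^S\nu V\,ds,\qquad K=\int_0^Sb\gamma\,ds .
\]
So the insider maximizes $I$.

Let $j=\sqrt{\gamma/\tau}$ and $\alpha=b\sqrt{\gamma\tau}$. The intensity $\beta^0$ corresponds to $\alpha\equiv1$. We have $(j\tau)'=-j(1+\alpha^2)/2$, and $j\tau\to0$ as $\tau\to0$. It follows that
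\begin{equation}\label{square}
\frac{j'}{j}=\frac{1-\alpha^2}{2\tau},\qquad b=\frac{\alpha}{j\tau},\qquad
K=K_0-\tfrac12\int_0^Sj(\alpha-1)^2ds .
\end{equation}

\begin{lemma}\label{dom}
Replacing $\alpha$ by $\max(\alpha,1)$ strictly increases $I$, unless $\alpha\ge1$ a.e.
\end{lemma}
\begin{proof}
By \eqref{square} the change lowers $j$. So it raises $b$, lowers $V$, and strictly lowers $\int j(\alpha-1)^2$.
\end{proof}

\begin{lemma}\label{power}
Suppose the state at $s_1=S-\tau_1$ is $(\gamma_1,V_1)$ and that $\alpha\ge1$ is constant from then on. The contribution of $[s_1,S]$ to $I$ is at least
\[
\sqrt{\gamma_1\tau_1}\,\Big(\frac{4\alpha^2-\nu_+/\nu_-}{2\alpha(1+\alpha^2)}-\frac{\nu_+V_1}{4\nu_-\alpha\tau_1}\Big).
\]
\end{lemma}
\begin{proof}
On $[s_1,S]$ we have $\int j=2\sqrt{\gamma_1\tau_1}/(1+\alpha^2)$ and $\int b\gamma=\alpha\int j$. The function $\rho=j/(2\nu_-\alpha)$ is nonincreasing, and $2kb\ge1/\rho$. Hence $V\le\rho(1-V')$, and integration by parts gives $\int V\le\int\rho+\rho(s_1)V_1$.
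\end{proof}

\section{The insider's problem}

\begin{theorem}\label{T1}
Let $\sigma$ be positive and continuous, and let $\kappa>0$. An optimal intensity exists. Every optimal intensity is continuous on $[0,T)$ and satisfies
\begin{equation}\label{inteq}
\beta_t=\frac{\sigma_t^2}{2\int_t^T\gamma_u^2\beta_u\,du}
\Big(\gamma_t+V_t\Big(k_t^2-2k_t\int_t^T\beta_uk_u^2e^{-2\int_t^uk_r\beta_rdr}du\Big)\Big).
\end{equation}
Moreover $\beta_t>\beta_t^0$ for all $t<T$, and $p_t\to\tilde v$ in $L^2$ as $t\to T$.
\end{theorem}
\noindent\underline{Proof:} See Appendix 1.

\medskip
Theorem 1 of A\O\ has $-k_t^2V_t$ where \eqref{inteq} has $+k_t^2V_t$. The sign is right in their first variation and changes when the equation is rearranged. Since $k_t^2V_t>0$ on $(0,T)$, no optimal intensity solves their equation.

\begin{theorem}\label{T2}
Let $\sigma$ be constant. For every $\kappa>0$ there is exactly one optimal intensity. The function $(T-t)\beta_t$ is bounded and strictly increasing, and
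\[
\sv^2(1-t/T)^2<\gamma_t<\sv^2(1-t/T),\qquad 0<t<T .
\]
The optimum is a rescaled solution of the parameter-free initial value problem \eqref{state}--\eqref{adj} below. Its initial value $\xi$ is the unique root of
\[
\mathcal N(\xi)=2\kappa\sigma T^{3/2}/\sv ,
\]
where the shooting function $\mathcal N$ of Lemma \ref{field} is an increasing homeomorphism from an interval $(0,\xi_*)$, $\xi_*<3/2$, onto $(0,\infty)$.
\end{theorem}
\noindent\underline{Proof:} See Appendix 2.

\medskip
Thus for constant $\sigma$ the optimum can be found by bisection in one variable. Some assumption on $\sigma$ is needed for uniqueness.

\begin{theorem}\label{T3}
Let $T=\sv=1$. There are a smooth positive $\sigma$ and a $\kappa>0$ for which at least two intensities are optimal. In particular, \eqref{inteq} can have more than one solution.
\end{theorem}
\noindent\underline{Proof:} See Appendix 3.

\medskip
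In the example the noise traders are almost inactive during a long period late in the day, while most of the fee runs off. The insider is indifferent between keeping some information for the final trades and using nearly all of it earlier.

\section{The profits of the two parties}

\begin{theorem}\label{T4}
For positive continuous $\sigma$, the insider's maximal profit is strictly increasing in $\kappa$. If $\sigma$ is constant, then at the optimum, for every $\kappa>0$,
\[
0.82\,K_0<J^I-\tfrac14\kappa\sigma^2T^2<K_0,\qquad J^I-J^M>0.64\,K_0 .
\]
\end{theorem}
\begin{proof}
By \eqref{profits}, $J^I=K+\frac\kappa2\int_0^T\big(\int_0^t\sigma_u^2du-V_t\big)dt$. For a fixed positive $\beta$, the term $K$ does not depend on $\kappa$, while the integrand is positive and increases with $\kappa$. With Theorem \ref{T1} this proves the first claim.

For constant $\sigma$, Lemma \ref{power} with $s_1=0$ and $\alpha^2=2$ shows that the optimum has $I\ge7K_0/(6\sqrt2)>0.82K_0$. Also $I<K\le K_0$. Finally, $J^I-J^M=2I-K$ by \eqref{profits}.
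\end{proof}

The reason is that the insider trades against the fee as well as on private information. When noise orders push $y$ up, the price is too high, and the insider sells.

\section{Suggestions for further research}

Theorem \ref{T2} concerns maximizers. We have not shown that \eqref{inteq} has no further, non-optimal, solutions when $\sigma$ is constant. It would also be useful to know which time-varying volatilities give uniqueness. Finally, deviations that the market maker does not observe lead to a different problem, which we have not treated.

\section{Conclusions}

The insider's problem of A\O\ always has a solution. With constant noise volatility the solution is unique at every fee level, and with varying volatility it need not be. The fee speeds up informed trading and benefits the insider. With constant volatility, the insider's expected terminal profit stays above the market maker's.

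\section{Appendix 1.\\ Proof of Theorem 1}

\paragraph{A relaxed problem.}
Let $\mathcal R$ be the weakly compact set of $\lambda\ge0$ in $L^2(0,S)$ with $\int\lambda^2\le\sv^2$. For $\lambda\in\mathcal R$ put $\gamma_s=\int_s^S\lambda^2$, and let $H$ be the first zero of $\gamma$. On $[0,H)$ put $b=\lambda/\gamma$ and define $V$ as before. On $[H,S]$ put $V=0$. Set $I(\lambda)=\int\lambda-\frac12\int\nu V$.

An admissible $b$ gives an element $\lambda=b\gamma$ of $\mathcal R$. Its relaxed value is at least $I(b)$, because the relaxed $\gamma$ is no larger than the original one. Conversely, if $H=S$ and $\int\lambda^2=\sv^2$, then $b$ is admissible and has the same value as $\lambda$.

Let $\lambda_n\to\lambda$ weakly. Then $\liminf\gamma^n\ge\gamma$ pointwise, so $(1/\gamma^n-1/\gamma)^+\to0$ in $L^2(0,s)$ for $s<H$. Hence $\limsup\int_u^skb_n\le\int_u^skb$ for $u<s<H$. Since
\[
V_s=\int_0^se^{-2\int_u^skb}\,du ,
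\]
Fatou's lemma shows that $I$ is weakly upper semicontinuous. So $I$ has a maximizer $\lambda\in\mathcal R$. Lemma \ref{power} with $\alpha^2=\nu_+/\nu_-$ shows that the maximum is positive. Thus $H>0$.

\paragraph{The maximizer is admissible.}
Suppose $\Delta=\sv^2-\int\lambda^2>0$. Replace $\lambda$ on $[0,\delta]$ by $\sqrt{\Delta/\delta}$. This raises $\int\lambda$ by $\sqrt{\Delta\delta}-o(\sqrt\delta)$ and changes $V$ by at most $\delta$. For small $\delta$ this contradicts maximality. So $\int\lambda^2=\sv^2$.

Suppose $H<S$. The proof of Lemma \ref{dom} applies with $H$ in place of $S$, and gives $b\ge c/(H-s)$ for some $c>0$. As $k_H>0$, it follows that $V_s\to0$ when $s\uparrow H$. Take $s_1$ close to $H$. The contribution of $[s_1,S]$ to $I(\lambda)$ is at most $\sqrt{\gamma_{s_1}(H-s_1)}$. By Lemma \ref{power}, switching at $s_1$ to $\alpha^2=\nu_+/\nu_-$ yields at least $c'\sqrt{\gamma_{s_1}}$, with $c'>0$ independent of $s_1$. This is a contradiction, so $H=S$ and an optimal intensity exists.

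\paragraph{The equation.}
Let $b$ be optimal. By Lemma \ref{dom}, $\alpha\ge1$ a.e., so $b\ge1/(j_0\tau)$ and $\gamma\le j_0^2\tau$. We may therefore vary $b$ in any bounded direction $f$ with compact support in $[0,S)$. Put
\[
A_s=\int_s^Sb\gamma^2,\qquad
R_s=\int_s^S\nu_ue^{-2\int_s^ukb}du=k_s-2\int_s^Sb_uk_u^2e^{-2\int_s^ukb}du .
\]
The variations of the states are
\[
\delta\gamma_s=-2\gamma_s^2\int_0^sbf,\qquad \delta V_s=-2\int_0^sk_uf_uV_ue^{-2\int_u^skb}du .
\]
Both are bounded, and so are the difference quotients. Since $\int b\gamma\le K_0$, dominated convergence and Fubini's theorem give $\delta I=\int f\,(\gamma-2bA+kVR)$. Hence $2bA=\gamma+kVR$. This is \eqref{inteq}, and it shows that $b$ is continuous.

Put $\eps=kVR/\gamma$, which is positive on $(0,S)$. Then
\[
(4A^2/\gamma^3)'=-(1-2\eps-3\eps^2),
\]
and $A^2\le\gamma^3\tau$ by the Cauchy--Schwarz inequality. Integration gives $4A^2/\gamma^3<\tau$. Therefore $\alpha=(1+\eps)\sqrt{\gamma^3\tau}/(2A)>1$, and $\beta>\beta^0$ by \eqref{square}. Finally, $E(\tilde v-p_t)^2=\gamma_t+k_t^2V_t\to0$. \hfill$\square$

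\section{Appendix 2.\\ Proof of Theorem 2}

We construct a family of extremals, show that they do not cross, and extend their cost to a function that bounds the cost of every strategy from below. The notation introduced here is local to this appendix.

\subsection{The extremals}

Now $\nu$ is constant and $k=\nu\tau$. We use the remaining time $\tau$ as the variable, with a dot for $d/d\tau$ and $D=\tau\,d/d\tau$. Put
\[
\ell=j/(2\nu),\qquad a=2kb=\alpha/\ell,\qquad X=\alpha^2,\qquad\chi=X-1 .
\]
By \eqref{square}, maximizing $I$ is the same as minimizing the cost
\[
\int_0^S\big(V+2\ell(\alpha-1)^2\big)d\tau
\]
subject to
\begin{equation}\label{state}
D\ell=\ell\chi/2,\qquad\dot V=aV-1,
\end{equation}
with $\ell(S)=\sv/(2\nu\sqrt S)$ and $V(S)=0$.

An \emph{extremal} is a solution of \eqref{state} together with
\begin{equation}\label{adj}
\begin{gathered}
\dot U=1-aU,\qquad\dot\pi=2\ell(\alpha-1)^2+aUV,\\
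\alpha=\frac{4+w}{4-q},\qquad w=\frac{UV}{\ell^2},\qquad q=\frac{\pi}{\ell\tau},\\
(\ell,V,U,\pi)(0)=(1,\xi,0,0),\qquad\pi=O(\tau^2).
\end{gathered}
\end{equation}
Write these as integral equations for $(\ell,V,U/\tau,\pi/\tau^2)$. After the first three are substituted in the fourth, they define a contraction for small $\tau$. So the extremal exists locally, is unique, and depends smoothly on $\xi\in[0,3/2]$. The equations are invariant under multiplying $(\tau,\ell,V,U)$ by $c>0$ and $\pi$ by $c^2$. We call the images \emph{rescaled} extremals.

We shall use the abbreviations
\begin{gather*}
Y=aV,\quad Z=aU,\quad\Sigma=Y+Z,\quad\Pi=YZ,\quad n=a\tau,\\
r=U/\tau=Z/n,\quad h=1-r,\quad W=UV,\quad\omega=1-\chi/2,\\
\eps=\frac w4=\frac{\Pi}{4X},\quad Q=\Big(1-\frac q4\Big)^2,\quad E=\frac{n(Y-Z)}{4X},\quad\eta=\frac{\chi-2\eps-E}{1+\eps}.
\end{gather*}
Then $X=(1+\eps)^2/Q$. Differentiation gives
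\begin{equation}\label{ids}
\begin{gathered}
DQ=1-2\eps-3\eps^2-Q,\qquad D\eps=E-\eps\chi,\qquad Da=-\eta a,\\
DY=n(Y-1)-\eta Y,\qquad DZ=n(1-Z)-\eta Z,\\
DX=X(\chi-2\eta),\qquad DW=\tau(V-U),\qquad\ddot W=\Sigma-2 .
\end{gathered}
\end{equation}
The function $\Psi=4\ell^2(1+\eps)\eta=4\ell^2\chi-2W-DW$ satisfies
\begin{equation}\label{Psi}
D\Psi+\Big(\frac{2X}{1+\eps}-1\Big)\Psi=\Omega:=8\ell^2\chi^2+2(W-DW)-\tau^2(\Sigma-2).
\end{equation}

We follow each extremal as long as
\begin{equation}\label{good}
Y>0,\qquad Y<3/2,\qquad X<2,\qquad\Psi>0 .
\end{equation}
There is an interval $(0,\tau_0]$, the same for all $\xi\in[0,3/2]$, on which $X<2$, $\Sigma<2$ and the coefficient of $\Psi$ in \eqref{Psi} is positive. On it $W$ is concave with $W(0)=0$, so $\Omega>0$. Hence $\Psi>0$ there, and $\Psi=O(\tau^2)$. Thus \eqref{good} holds initially when $0<\xi<3/2$.

\subsection{A priori bounds}

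\begin{lemma}\label{bounds}
Suppose \eqref{good} holds on $(0,\tau_1)$. Then on $(0,\tau_1]$:
\begin{enumerate}
\item[(a)] $32/49\le Q\le1$, and so $X\ge(1+\eps)^2$;
\item[(b)] $Z\le1-e^{-n}$, $Z\le2h$ and $Z\le h+0.3$, and $3r+Z>5/2$ implies $Z<2/3$;
\item[(c)] $h\le Z$ wherever $Y\ge Z$;
\item[(d)] $X\le1/Q+\Pi/2$ and $\chi\le1.15h+\Pi/2$;
\item[(e)] $1/Q-1\le0.38\,n/(1+\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{ids}, $1-Q$ is the average of $2\eps+3\eps^2$ over $[0,\tau]$, so $Q\le1$. If $Q<32/49$, then $X\le2$ forces $\eps<1/7$, and so $DQ>0$. Thus $Q$ cannot fall below $32/49$.

(b) Since $a$ decreases, $U\le(1-e^{-a\tau})/a$. Hence $cr+Z\le(1+c/n)(1-e^{-n})$ for $c>0$. For $c=2$ this is at most $2$. For $c=1$ its maximum is $1.298\ldots$. For $c=3$ it decreases in $n$ and is below $5/2$ at $n=\log3$.

(c) Wherever $V\le U$ we have $\dot V-\dot U=\Sigma-2<0$. So if $Y\ge Z$ at some $\tau$, then $Y\ge Z$ on all of $(0,\tau]$, and $\eta\le1$ there. The claim follows from
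\[
D(Z-h)=-(1+n)(Z-h)+Z(1-\eta).
\]

(d) We have $\eps/Q=\Pi/(4(1+\eps)^2)$. Hence $X-1/Q=(2\eps+\eps^2)/Q\le\Pi/2$, and $2\eps+3\eps^2\le\Pi/2\le3Z/4$. The average of $Z$ over $[0,\tau]$ is $h$, so $1-Q\le3h/4$. By (a), $1/Q-1\le1.15h$.

(e) Put $n_0=n/(1+\eps)$ and $f=(1/Q-1)/n_0$, which is bounded near $0$. From \eqref{ids}, $D\log n_0=2-(1-\eps^2)/Q\ge2-1/Q$. Therefore
\[
Df+2f\le\frac{rY(2+3\eps)}{4Q(1+\eps)}\le\frac34\Big(\frac rQ+\frac{r\eps}{2Q}\Big)\le\frac34\Big(1+\frac h8-\frac{3h^2}8\Big)<0.76 .
\]
Here we used $r/Q\le(1-h)/(1-3h/4)\le1-h/4$ and $\eps/Q\le\Pi/4\le3h/4$. Integration gives $f\le0.38$.
\end{proof}

These bounds show that an extremal can be continued as long as \eqref{good} holds.

\begin{lemma}\label{exit}
At the first $\tau_1>0$ where \eqref{good} fails, each of $Y$, $3/2-Y$, $2-X$, $\Psi$ that vanishes has a strictly negative derivative. If $Y=0$, the other three are positive.
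\end{lemma}
\begin{proof}
\emph{The case $Y=0$.} Here $DY=-n$, $X=1/Q<2$ and $\Psi=4\ell^2\chi+\tau U>0$.

\medskip\noindent\emph{The case $Y=3/2$.} We must show $\eta<n/3$. We have
\[
(1+\eps)\eta=(1+\eps)^2(1/Q-1)+\eps^2-E .
\]
By (e), after multiplying by $4X/n$, it suffices that
\[
(0.38-\tfrac13)(4X+\Pi)+\tfrac32\eps r+Z<\tfrac32 .
\]
Now $4X+\Pi\le9.5$ and $r\le1-Z/2$. Also $\eps<1/4$, since $\eps(1+\eps)^2\le\Pi/4\le3/8$. So for $Z\le0.8$ the left side is below $1.47$. For $Z\ge0.8$ we have $\eps\ge0.15$ and $n\ge\log5$, and directly
\[
(1+\eps)\eta\le0.7-n/16<1.15\,n/3\le(1+\eps)n/3 .
\]

\noindent\emph{The case $X=2$.} By (a), $8/7\le\Pi\le3Z/2$. Suppose $DX=0$. The identity
\[
(1+\eps)D\log X=2D\eps+1+\eps-X(1-3\eps)
\]
gives $D\eps=(1-7\eps)/2$. By \eqref{ids}, $D^2\eps=n^2(\Sigma-2)/8-D\eps$. Differentiating the identity, we get
\[
4(1+\eps)D^2\log X=n^2(Z+\Pi/Z-2)-35\Pi/4+10 .
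\]
The right side is affine in $\Pi$ and positive at $\Pi=8/7$. At $\Pi=3Z/2$, by (b), it is at least
\[
(Z-\tfrac12)\log^2(1-Z)-105Z/8+10 .
\]
This function is convex on $[\frac12,1)$. At $Z=6/7$ its value exceeds $0.1$ and its slope lies in $(0,0.4)$, so it is positive for $Z\ge16/21$. Thus $D^2X>0$, which contradicts $X<2$ before $\tau_1$.

\medskip\noindent\emph{The case $\Psi=0$.} Here $\Pi>0$ and $0<\chi\le1$. Put
\[
\vartheta=n(Y-Z)/\Pi=1/r-n/Y .
\]
Suppose $D\Psi=0$, so that $\Omega=0$. The conditions $\Psi=\Omega=0$ read
\begin{equation}\label{tang}
4X\chi=\Pi(2+\vartheta),\qquad n^2(\Sigma-2)/\Pi=2\chi(2+\vartheta)+2(1-\vartheta).
\end{equation}
Moreover
\[
D^2\Psi=D\Omega=8\ell^2\chi^2(3\chi+2)-4\tau^2(\Sigma-2)-\tau^2n(Y-Z).
\]
By \eqref{tang} this equals $\Pi\Delta/a^2$, where
\[
\Delta=2\chi(2+\vartheta)(3\chi-2)+8(\vartheta-1)-n^2\vartheta .
\]
It suffices to show $\Delta<0$, since that contradicts $\Psi>0$ before $\tau_1$.

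Let $\vartheta\le1$. Then $\Sigma>2$ by \eqref{tang}, so $Y>1>Z$ and $\vartheta>0$. Since $\Sigma-2<Y-Z$, we get $n\vartheta>2\chi(2+\vartheta)\ge6\chi\vartheta$. Hence $n^2\vartheta>12\chi^2(2+\vartheta)$, and $\Delta<0$.

Let $\vartheta>1$, and put $\theta=1-1/Y\le1/3$. By (c), $1/r\le1+n$. So $0<\vartheta-1\le\theta n$ and $Z\ge n/(1+n)$. Also $\Sigma-2\le\theta\Pi$, because $(Y-2)(1-Z)\le0$. Now \eqref{tang} gives
\[
6\chi<\theta n(n+2),\qquad8\chi>3\Pi\ge\frac{3n}{(1-\theta)(1+n)} .
\]
It follows that $(n+1)(n+2)>81/8$, so $n^2+3n>8$. It also follows that $\chi<n(n+2)/18$. If $n\le5/2$, then $\chi<2/3$ and
\[
\Delta\le(8-n^2)n/3-n^2<0 .
\]
If $n\ge5/2$, then $\chi<n^2/10$ and $3\chi-2\le1$, so
\[
\Delta<(8-0.8n^2)(\vartheta-1)-0.4n^2\le n-0.4n^2\le0 . \qedhere
\]
\end{proof}

Say that $\xi\in(0,3/2)$ is of the \emph{first kind} if \eqref{good} first fails through $Y=0$, and of the \emph{second kind} if it first fails in another way. By Lemma \ref{exit}, both kinds form open sets. Small $\xi$ are of the first kind, since $\dot V(0)=-1$ when $\xi=0$. Values near $3/2$ are of the second kind, since $\dot Y(0)=1/2$ when $\xi=3/2$.

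Let $(0,\xi_*)$ be the maximal interval of the first kind. Then $\xi_*<3/2$ is of neither kind, so its extremal satisfies \eqref{good} for all $\tau>0$. We call this extremal \emph{critical}. On it $Y\ge1$. Indeed, once $Y<1$, both $a$ and $V$ decrease, and $V$ reaches zero in finite time.

\subsection{The field}

Put $N=\tau/\ell$, $v=V/\ell$ and $u=U/\ell$. These are unchanged by rescaling. Since $D\log N=\omega\ge1/2$, we may use $N$ as the variable along an extremal. Let $v_*(N)$, $N>0$, be the critical curve. For $\xi<\xi_*$ let $\mathcal N(\xi)$ be the value of $N$ at which $V$ first vanishes.

For a function $C(\tau,\ell,V)$ define
\[
\mathcal E(\alpha)=V+2\ell(\alpha-1)^2-C_\tau-\frac{\alpha^2-1}{2\tau}\,\ell C_\ell+\Big(1-\frac{\alpha V}{\ell}\Big)C_V .
\]

\begin{lemma}\label{field}
The map $\mathcal N$ is an increasing homeomorphism from $(0,\xi_*)$ onto $(0,\infty)$. Each point $(\tau,\ell,V)$ with $\tau,\ell>0$ and $0\le v\le v_*(N)$ lies on exactly one rescaled extremal with $0<\xi\le\xi_*$, followed up to its first zero of $V$. Its cost $C$ over $[0,\tau]$ is a smooth function of the point, and $\mathcal E\ge0$, with equality only at the extremal's own value of $\alpha$.
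\end{lemma}
\begin{proof}
The key claim is that $v_\xi>0$ at fixed $N$, up to and including $N=\mathcal N(\xi)$. This holds for small $N$, since $v=\xi$ at $N=0$. As long as it holds, the neighbouring rescaled extremals define $C$ locally as a smooth function, homogeneous of degree two.

For a variation within this family, \eqref{state} and \eqref{adj} give
\[
\frac{d}{d\tau}\big(\pi\,\delta\ell/\ell+U\,\delta V\big)=\delta\big(V+2\ell(\alpha-1)^2\big).
\]
Hence $\ell C_\ell=\pi$ and $C_V=U$. So $\mathcal E$ is a quadratic in $\alpha$ with second derivative $(4-q)\ell>0$. It has its minimum, zero, at the extremal's $\alpha$.

Put $\mu=-C_{VV}=-u_\xi/v_\xi$. Then $\mu=o(\tau)$ as $\tau\to0$, because $u=rN$ and $r(0)=1$ for all $\xi$. Differentiating $\min_\alpha\mathcal E=0$ twice in $V$ gives
\begin{equation}\label{ric}
\dot\mu=-2a\mu+\frac{B^2}{(4-q)\ell},\qquad B=\frac{\alpha\ell C_{\ell V}}{\tau}+\frac{U-V\mu}{\ell},
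\end{equation}
and $\partial\alpha/\partial v=B/(4-q)$. In particular $\mu\ge0$. Euler's relation for $C_V$, combined with $\dot U=1-Z$, gives
\[
\omega\,\ell C_{\ell V}=U-\tau(1-Z)+\big(V+\tau(1-Y)\big)\mu .
\]
While $\mu$ is bounded, so is $\partial\alpha/\partial v$ on compact intervals of positive $N$. Then $v_\xi$ solves a homogeneous linear equation with bounded coefficient and cannot vanish. So it is enough to bound $\mu$.

We compare $\mu$ with $U/V$, which is larger for small $\tau$. At a point where $\mu=U/V$,
\[
B=\frac{\alpha A}{\omega Y},\qquad A:=\Sigma-2Yh .
\]
Also $\frac{d}{d\tau}(U/V)+2aU/V=(U+V)/V^2$. Hence $\mu$ cannot reach $U/V$, provided
\begin{equation}\label{R}
XA^2<\omega^2\,\Sigma\,(4+w).
\end{equation}
The same inequality prevents $\mu\to\infty$ at the endpoint $V=0$. For in that case the positive function $1/\mu-V/U$ would tend to zero there, while its derivative would tend to $1/U-X/(\omega^2(4-q)\ell)$. This limit is positive by \eqref{R} with $Y=0$, which is impossible.

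We now prove \eqref{R}. Note that $X/\omega^2\le8$ and $w\ge\Pi/2$, and that $A\le\Sigma-\Pi$ by (b).

If $A<0$, then $Y>Z$, and (c) gives $A\ge\Sigma-2\Pi\ge-1/2$. Moreover $\Sigma<2\Pi\le\Sigma^2/2$, so $\Sigma>2$. This gives \eqref{R}.

If $0\le A\le1$, then $\Sigma\ge A^2(1+\Pi)$, and it suffices that $X/\omega^2<4+4.5\Pi$. This is clear for $\Pi\ge15/16$. For smaller $\Pi$ use $X\le49/32+\Pi/2$. The function $X/\omega^2=4X/(3-X)^2$ is increasing and convex, so it is at most $2.84+5.51\Pi$, which is enough.

If $A>1$, then $Y>1$, $r>1/2$ and $3r+Z>5/2$. So $Z<2/3$ by (b). By (b) and (d),
\[
\Sigma\chi\le(Y+\tfrac23)(Y+1.15)h\le4Yh ,
\]
that is, $A\le\omega\Sigma$. It remains to check $X\Sigma<4+w$. This is clear if $\Sigma\le2$. Otherwise $Y>4/3$ and $Z>1/2$, so $w>1/3$, while $X\Sigma<13/3$.

Thus $v_\xi>0$. By Lemma \ref{exit}, $\mathcal N$ is continuous and strictly increasing. It tends to $0$ as $\xi\to0$. It tends to $\infty$ as $\xi\to\xi_*$, because $v_*$ never vanishes. For fixed $N$, as $\xi$ runs from $\mathcal N^{-1}(N)$ to $\xi_*$, the value $v$ increases from $0$ to $v_*(N)$. This proves the lemma.
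\end{proof}

\subsection{Beyond the critical curve}

A competing strategy may leave the field, so $C$ must be extended. Write $C=\ell^2c(N,v)$. For $v>v_*(N)$ put
\[
c(N,v)=c(N,v_*(N))+w_*(N)(1-\zeta),\qquad\zeta=v_*(N)/v\in(0,1),
\]
where $w_*$ is the value of $w$ on the critical extremal. Since $w_*/v_*=u_*$, the extended function is $C^1$.

\begin{lemma}\label{ext}
For $v>v_*(N)$, $\mathcal E$ is strictly positive for every control value.
\end{lemma}
\begin{proof}
In this proof $\alpha,q,w,u,Y,Z,\ldots$ denote values on the critical extremal at the given $N$. Thus $1\le Y\le3/2$ and $h\le Z$.

For the extension, $c_v=u\zeta^2$ and $vc_v=w\zeta$, while $c$ and $c_N$ are affine in $\zeta$. We find
\[
\frac{C_\ell}{\tau}=q+L(1-\zeta),\qquad L=w\Big(\frac3N-\frac{d}{dN}\log(wv_*)\Big).
\]
Since $wv_*=UV^2/\ell^3$, the equations of motion give
\[
G:=\alpha L=(2\Sigma-\Pi-3Yh)/\omega .
\]
At the control value $\alpha$, the function $\mathcal E/\ell$ is $v_*/\zeta+u\zeta^2$ plus an affine function of $\zeta$. It vanishes at $\zeta=1$. So does its derivative, because $\partial_V\mathcal E=1-aU-\dot U=0$ there. Hence, for any real $\delta$,
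\[
\frac{\mathcal E(\alpha+\delta)}{\ell}=\Big(\frac{v_*}{\zeta}+u\Big)(1-\zeta)^2-(G-w)(1-\zeta)\delta+\frac{4-q-L(1-\zeta)}2\,\delta^2 .
\]
Put $\Lambda=4+w=\alpha(4-q)$. The last expression is positive if
\begin{equation}\label{E}
X(G-w)^2<2P,\qquad P:=(Y/\zeta+Z)\big(\Lambda-G(1-\zeta)\big).
\end{equation}

\emph{Suppose $G\le0$.} We have $\omega G\ge2\Sigma-4\Pi\ge2-2Y\ge-1$. Also $\Sigma\le2\Pi\le\Sigma^2/2$, so $\Sigma\ge2$. Then
\[
\alpha(w-G)\le\frac{3}{2\alpha}+2\alpha<4,\qquad 2P\ge2\Sigma\Lambda>16,
\]
and \eqref{E} holds.

\emph{Suppose $G>0$.} We first show that $G\le2\Sigma-\Pi$, or equivalently
\[
(2\Sigma-\Pi)\chi\le6Yh .
\]
If $Z\le0.76$, then by (b) and (d) the left side is at most $(1.24Y+1.52)(Y+1.15)h$. This is convex in $Y$, and at most $6Yh$ at $Y=1$ and at $Y=3/2$. If $Z\ge0.76$, the left side is at most $Y(2+Z)\le6Y(Z-0.3)\le6Yh$.

In particular $G\le7/2<\Lambda$. Since $1/\zeta-1\ge1-\zeta$, we obtain
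\[
P\ge\Sigma\Lambda-(\Sigma G-Y\Lambda)^+ .
\]
Now $\Sigma G-Y\Lambda\le\Sigma(2\Sigma-\Pi)-Y(4+\Pi/2)$. The right side is convex in each of $Y$ and $Z$ separately. It is negative at the four corners of $[1,\frac32]\times[0,\frac12]$, and at most $13/8$ when $Z=1$. So it is at most $4(Z-\frac12)^+$, and
\[
P\ge P_0:=4\Sigma+\Sigma\Pi/2-4(Z-\tfrac12)^+\ge4 .
\]
If $G\le w$, then $X(G-w)^2\le\Pi^2\le9/4$, and \eqref{E} holds. Otherwise
\[
0<G-w\le\Theta:=2\Sigma-3\Pi/2 ,
\]
and it suffices to show $X\Theta^2<2P_0$.

For $Z\ge1/2$ we use $X\le2$ and
\[
\Theta\le\max(5Y/4+1,\;Y/2+2),\qquad P_0\ge4Y+2+Y(2Y+1)/8 .
\]
By convexity, $\Theta^2<P_0$ need only be checked with these bounds at $Y=1$ and $Y=3/2$. There it reads $6.25<6.375$ and $8.265625<8.75$.

For $Z\le1/2$, (d) gives $X\le1+2Z$. The function $2P_0-(1+2Z)\Theta^2$ is concave in $Y$. At $Y=1$ it exceeds $8(1+Z)-5.1(1+2Z)>0$. At $Y=3/2$ it equals
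\[
3-\tfrac{25}4Z+\tfrac{71}{16}Z^2-\tfrac18Z^3\ge3-\tfrac{25}4Z+4Z^2>0 . \qedhere
\]
\end{proof}

\subsection{Verification}

Along the extremals of the field, $\ell$ is nondecreasing, $V\le3\ell/2$ and $1\le\alpha\le\sqrt2$. So $0\le C\le2\ell\tau$ in the field. The extension adds at most $\ell^2w_*\le3\ell\tau/2$.

Take any admissible strategy. Along it $\ell\tau=\sqrt{\gamma\tau}/(2\nu)\to0$ as $\tau\to0$, so $C\to0$. The chain rule now gives
\[
\int_0^S\big(V+2\ell(\alpha-1)^2\big)d\tau=C(S,\ell(S),0)+\int_0^S\mathcal E(\alpha)\,d\tau .
\]
By Lemmas \ref{field} and \ref{ext}, the last integral is nonnegative. It vanishes exactly when the path stays in the field and uses the field's control almost everywhere. That control is a smooth function of the state for $\tau>0$. So there is exactly one such path, the rescaled extremal through $(S,\ell(S),0)$.

Its parameter solves $\mathcal N(\xi)=S/\ell(S)=2\kappa\sigma T^{3/2}/\sv$. Along it $a=2\kappa(T-t)\beta_t/\sigma^2$ is bounded, and it is strictly decreasing in $\tau$ because $\Psi>0$. Finally, $D\log\gamma=X\in(1,2)$ gives the bounds on $\gamma$. \hfill$\square$

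\section{Appendix 3.\\ Proof of Theorem 3}

Let $\delta=10^{-7}$. Choose a smooth $\varphi$ on $[0,1]$ with $\varphi'<0$ and
\[
\varphi(0)=1,\quad\varphi(1-2\delta)=1-\delta,\quad\varphi(1-\delta)=\delta,\quad\varphi(1)=0 .
\]
Define the clock by $t=1-\varphi(s)$, so that $\sigma_t^2=-1/\varphi'(s)$. Then $S=K_0=1$ and $k=\kappa\varphi(s)$. We let $\kappa$ range over $[\delta/8,8\delta]$.

Write $J^I=K+F$, where
\[
F=\int bk^2V=\tfrac12\int k(1-V')\le\kappa/2 .
\]
The maximal profit is at least $1$, as $\beta^0$ shows. Let $g$ be the value of $\gamma$ at $s=1-\delta$. By the Cauchy--Schwarz inequality,
\[
K\le\sqrt{(1-g)(1-\delta)}+\sqrt{g\delta}\le1-\tfrac12(\sqrt\delta-\sqrt g)^2 .
\]
So $g\le\delta/4$ implies $K\le1-\delta/8$.

On the other hand, $g\ge\delta/4$ implies $\int_0^{1-\delta}b^2\le4/\delta$. Since $V\le s$, splitting $F$ at $1-\delta$ then gives
\[
F\le2\kappa^2/\sqrt\delta+\kappa\delta/2<\delta/8 .
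\]
Hence no optimal intensity has $g=\delta/4$.

At $\kappa=\delta/8$ we have $F\le\delta/16$, so every optimum has $g>\delta/4$. At $\kappa=8\delta$, consider the element of $\mathcal R$ that equals $(1-2\delta)^{-1/2}$ on $[0,1-2\delta]$ and vanishes afterwards. The relaxed and original maxima agree, so by \eqref{profits} the maximal profit is at least
\[
(1-2\delta)+4\delta(1-3\delta)-4\delta^2>1+\delta/8 .
\]
So at this $\kappa$ every optimum has $g<\delta/4$.

Consider the set of $\kappa$ with an optimum satisfying $g\ge\delta/4$, and the set with an optimum satisfying $g\le\delta/4$. Both are closed. To see this, note that $|\kappa\,\partial_\kappa V|\le1$, so $I(\lambda)$ is continuous in $\kappa$, uniformly on $\mathcal R$. If $\kappa_n\to\kappa$, the corresponding maximizers therefore have a subsequence converging weakly to a maximizer for $\kappa$. All maximizers have norm one, so the convergence is strong and $g$ converges.

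These two nonempty closed sets cover an interval, so they meet. At a common point one optimum has $g>\delta/4$ and another has $g<\delta/4$. \hfill$\square$

\begin{thebibliography}{9}
\bibitem{ABO} Aase, K.K., T. Bjuland and B. \O ksendal (2012). Strategic insider trading equilibrium: a filter theory approach. \emph{Afrika Matematika} 23, 145--162.
\bibitem{AG} Aase, K.K. and F. Gjesdal (2016). Insider trading with non-fiduciary market makers. Discussion Paper 2016/8, Norwegian School of Economics.
\bibitem{AO} Aase, K.K. and B. \O ksendal (2019). Strategic insider trading equilibrium with a non-fiduciary market maker. arXiv:1908.08777.
\bibitem{B} Back, K. (1992). Insider trading in continuous time. \emph{Review of Financial Studies} 5, 387--409.
\bibitem{CD} \c Cetin, U. and A. Danilova (2016). Markovian Nash equilibrium in financial markets with asymmetric information and related forward-backward systems. \emph{Annals of Applied Probability} 26, 1996--2029.
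\bibitem{K} Kyle, A.S. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1336.
\bibitem{LNS} Lehalle, C.-A., E. Neuman and S. Shlomov (2021). Phase transitions in Kyle's model with market maker profit incentives. arXiv:2103.04481.
\bibitem{N} Nakamura, Y. (2026). The privacy subsidy in continuous-time Kyle: cumulative welfare under noise-perturbed order-flow observation. arXiv:2605.25631.
\end{thebibliography}

\end{document}
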